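# Likelihood Phylogenies from Unaligned Sequences: Approximability Depends on the Tail of the Indel Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Genomic sequences are observed unaligned, so the likelihood of a phylogeny is properly a sum over all alignments. The known exact methods need time exponential in the number of taxa merely to evaluate this sum. We study how well the negative log-likelihood can be minimized when the ancestral sequences are summed out (ML) or reconstructed (AML). We work in a fixed reversible long indel model with positive substitution rates and finite mean deletion length. Edge lengths are unrestricted.

The answer depends on the tail of the deletion lengths. If the tail is exponential, as in TKF91 and the geometric model, then the most likely spanning tree is within a constant factor of the best phylogeny. The constant depends only on the model. This gives polynomial time constant-factor approximations for ML and AML when both the tree and the alignment are unknown. The tail condition is sharp: whenever it fails, the worst-case ratio of the spanning tree is linear in the number of taxa.

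Suppose instead that long deletions of $k$ letters have rate at least $\exp(-k^{\beta})$ for some $\beta<1$, as under a power law. Then, unless RP = NP, no polynomial time algorithm approximates AML, or estimates the optimal ML value, within any constant factor. This holds even when the tree is given.

## 1 Introduction

A central task in molecular evolution is to find the tree and the ancestral sequences that best explain a set of observed sequences. Likelihood gives two criteria for this. Maximum Likelihood (ML) chooses a tree and its edge lengths, and sums over the ancestors. Ancestral Maximum Likelihood (AML) also chooses the ancestors. Each has a Big variant, where the tree is unknown, and a Small variant, where it is given.

For aligned sequences and symmetric substitution models, the approximability of these problems is fairly well understood. Elias and Tuller (2007) showed that the most likely spanning tree approximates Big AML within a factor 2 in log-likelihood. They also gave an approximation scheme for Small AML and asked for similar results for ML. Alon *et al.* (2010) improved the factor 2. Foroughmand-Araabi and Goliaei (2026) showed that the ML and AML values are within a factor 2 in these models, which gives a constant ratio for Big ML, and they gave an approximation scheme for Small ML. Big ML is NP-hard, also to approximate within some constant (Chor and Tuller (2005); Roch (2006)).

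These results take the alignment as given. Elias and Tuller, for example, align their genomes heuristically and discard the gapped positions. But the alignment is part of the unknown history. Thorne *et al.* (1991) introduced a model, TKF91, in which it can be summed out, and Miklós *et al.* (2004) extended it to insertions and deletions (indels) of any length. The known exact algorithms for the TKF91 likelihood of a single tree are exponential in the number of taxa (Lunter *et al.* (2003)). One therefore samples histories (Westesson *et al.* (2012)) or simplifies the model (Bouchard-Côté and Jordan (2013)). Mrzik *et al.* (2026) survey the area. They report that observed indel lengths often fit a power law and sometimes a geometric law.

We show that these two laws lead to very different computational problems. The model is always a fixed reversible long indel model with positive substitution rates and finite mean deletion length. Ratios refer to the negative log-likelihood.

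- **Exponential tails.** The most likely spanning tree is within a model-dependent constant of the ML optimum. All four problems have polynomial time constant-factor approximations (Theorem 4.5). When the likelihood is conditioned on one input sequence, the Big problems have no approximation scheme unless P = NP (Theorem 4.6).
- **All other tails.** The worst-case ratio of the most likely spanning tree on $n$ taxa is $\Theta(n)$ (Corollary 5.3).
- **Power laws and stretched exponentials.** Unless RP = NP, neither Big nor Small AML has a constant-factor approximation. Nor can one estimate, within a constant factor, the optimal ML value or the log-likelihood of a given tree with given edge lengths (Theorem 5.6). For ML this is a statement about the value, and not about finding a good tree.

We know of no earlier constant ratio for inferring the tree under TKF91 or its long indel extensions. Foroughmand-Araabi *et al.* (2023) state a logarithmic ratio for AML under reversible processes, given an oracle for optimized transition probabilities. Theorem 5.2 shows that spanning trees do not achieve such a ratio in every long indel model.

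The source of the distinction is an asymmetry. Inserting $k$ specified letters always costs order $k$ in log-likelihood. With an exponential tail, deleting them in bounded time costs as much, so a short path can be traversed backwards at a bounded relative loss. With a heavy tail, deletions are almost free, and the best ancestor is essentially a shortest common supersequence. The main work in the hardness proof is to show that the sum over all histories, on any tree, cannot do much better.

Section 2 defines the model and the problems. Section 3 develops the properties of alignments that are used on both sides. Section 4 gives the approximation algorithms and Section 5 the lower bounds for heavier tails. Section 6 lists open questions. Two proofs are in the appendix.

## 2 Preliminaries

The input consists of $n\ge2$ nonempty sequences $x_1,\dots,x_n$, of total length $N$, over a fixed alphabet $\Sigma$ with $|\Sigma|\ge2$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on the model and may change from line to line.

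**Sequence evolution**

We use the long indel model of Miklós *et al.* (2004). Its parameters are:

- a reversible rate matrix $Q$ on $\Sigma$, with positive off-diagonal entries and stationary law $\nu$;
- a number $\gamma\in(0,1)$;
- deletion rates $\mu_k\ge0$, with $\mu_1>0$ and $\mu^*=\sum_k k\mu_k<\infty$.

Each letter undergoes substitutions according to $Q$. For deletions, the sequence is regarded as part of a doubly infinite one, in which every window of $k$ consecutive positions is erased at rate $\mu_k$. Thus a stretch of $k$ letters is deleted at rate $\mu_k$ if it touches neither end, at rate $\bar\mu_k=\sum_{j\ge k}\mu_j$ if it touches one end, and at rate $\sum_{j\ge k}(j-k+1)\mu_j$ if it is the whole sequence. An insertion of $k$ letters at a given place has $\gamma^k$ times the rate of the deletion that undoes it. The new letters are drawn independently from $\nu$. TKF91 is the case where $\mu_k=0$ for $k\ge2$.

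The total rate of events in a sequence $x$ is $O(|x|+1)$, and the process does not explode. It is reversible, with stationary law
$$\pi(x)=(1-\gamma)\gamma^{|x|}\nu(x),\qquad \nu(x)=\prod_i\nu(x[i]).$$
Let $P_t(x,y)$ be the probability that $x$ becomes $y$ in time $t$, and put $P_\infty(x,y)=\pi(y)$. We write $D_t(x,y)=-\log P_t(x,y)$. The Markov property gives
$$D_{s+t}(x,y)\le D_s(x,z)+D_t(z,y).\tag{1}$$

In statements about algorithms, we assume that $Q$, $\gamma$, $\mu_k$, $\sum_j\mu_j$ and $\mu^*$ can be computed to $b$ bits in time polynomial in $b$ and $k$.

**Tails**

The model is *light-tailed* if $\mu_k\le Ce^{-\delta k}$ for some $\delta>0$ and all $k$. In that case the events that affect exactly $k$ letters of $x$ have total rate at most
$$C(|x|+1)e^{-\delta k}.\tag{2}$$
The model is *heavy-tailed* if $\mu_k\ge\exp(-k^\beta)$ for some $\beta<1$ and all large $k$. An example is $\mu_k=k^{-\alpha}$ with $\alpha>2$.

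**Phylogeny and likelihood**

A *phylogeny* is an unrooted binary tree $T$ whose leaves are labelled by $x_1,\dots,x_n$. We direct its edges away from the leaf $x_1$, which we call the root. Each edge $e$ has a length $t_e\in[0,\infty]$. A *full labelling* $X$ extends the leaf labels by a sequence at every internal vertex. Define
$$\operatorname{cost}(T,t,X)=\sum_{e=(u,v)}D_{t_e}(X_u,X_v),\qquad \operatorname{cost}(T,t)=-\log\sum_X e^{-\operatorname{cost}(T,t,X)}.$$

- *Big AML* and *Big ML* ask to minimize the first and the second quantity, respectively, over all their arguments. We denote the infima by $\mathrm{AML}$ and $\mathrm{ML}$.
- *Small AML* and *Small ML* are the same problems with $T$ given. We denote the infima by $\mathrm{AML}(T)$ and $\mathrm{ML}(T)$.

Algorithms return edge lengths that are rational or infinite.

The ordinary negative log-likelihood is the cost plus the *root term* $-\log\pi(x_1)$. We call this sum the *total cost*. By reversibility it does not depend on the choice of root. A ratio for the cost implies the same ratio for the total cost. We prove the upper bounds for the cost and the lower bounds of Section 5 for the total cost, which is the stronger form in each case.

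**Spanning trees**

Direct a spanning tree on $x_1,\dots,x_n$ away from $x_1$, and charge $\inf_t D_t(x,y)$ for an edge from $x$ to $y$. The *most likely spanning tree* minimizes the sum of these charges, and we denote its cost by $\mathrm{ST}$. Adding edges of length 0 turns any spanning tree into a fully labelled phylogeny. Hence
$$\mathrm{ML}\le\mathrm{AML}\le\mathrm{ST}\le(n-1)\,\mathrm{ML}.\tag{3}$$
For the last inequality, use the star centered at $x_1$. In any phylogeny, the label of one leaf is at least as likely as the labels of all leaves together.

## 3 Zones, Edge Likelihoods, and Types

An *alignment* of two sequences is a set $A$ of position pairs $(i_1,j_1),\dots,(i_r,j_r)$, increasing in both coordinates. If $r\ge1$, it leaves $r+1$ possibly empty unaligned stretches in each sequence. The *zone* $z_a$, for $0\le a\le r$, is the pair of lengths of the $a$-th stretches. The zones $z_0$ and $z_r$ are *outer* and the others are *inner*.

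When $x$ evolves into $Y$ in time $t$, the surviving letters define a random alignment $H$. For $t=\infty$ we take $H$ to be empty. The law of $(H,|Y|)$ depends on $x$ only through $|x|$. Given $(H,|Y|)$, the letters of $Y$ are independent. A letter aligned with $a$ has law $S_t(a,\cdot)$, where $S_t=e^{tQ}$, and an unaligned letter has law $\nu$.

Miklós *et al.* (2004) observed that alignment probabilities factor over zones. We need a form with explicit factors.

**Lemma 3.1.** *For finite $t$ there are functions $f_t$ and $g_t$ such that, for every nonempty alignment $A$ between sequences of lengths $|x|$ and $\ell$,*
$$\Pr(H\supseteq A,\ |Y|=\ell)=e^{-\mu^*t}\,g_t(z_0)\,f_t(z_1)\cdots f_t(z_{r-1})\,g_t(z_r).\tag{4}$$
*Moreover, $\Pr(H=A,\ |Y|=\ell)$ depends only on $t$, the two outer zones, and the multiset of inner zones.*

*Proof.* Mark the $r$ letters of $x$ that occur in $A$, and kill the process when a marked letter is deleted. Follow the lengths of the $r+1$ segments into which the marks divide the sequence. An inner segment jumps from length $i+k$ to $i$ at rate $(i+1)\mu_k$. An outer segment does so at rate $i\mu_k+\bar\mu_k$. In both cases the opposite jump has $\gamma^k$ times that rate.

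Assign each window containing a mark to the leftmost mark that it contains. The windows assigned to the first mark have total rate $\mu^*$. Those assigned to a later mark have total rate $\sum_k\min(k,i+1)\mu_k$, where $i$ is the length of the inner segment before that mark.

Apart from the constant killing rate $\mu^*$, the segments therefore evolve as independent chains, the inner ones with killing. Let $f_t(i,j)$ and $g_t(i,j)$ be the transition probabilities of the inner and the outer chain. This proves (4).

By inclusion-exclusion,
$$\Pr(H=A,\ |Y|=\ell)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}\Pr(H\supseteq B,\ |Y|=\ell).$$
An alignment $B\supseteq A$ is obtained by choosing an alignment separately inside each zone of $A$. By (4), the sum is a product with one factor per zone, and the same function is used for all inner zones. □

### 3.1 The Likelihood of One Edge

**Lemma 3.2.** *The number $P_t(x,y)$ can be computed within $2^{-b}$ in time polynomial in $|x|$, $|y|$, $b$ and the bit length of $t$.*

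*Proof.* Assume that $t$ is finite, and put $\theta_{ij}=S_t(x[i],y[j])/\nu(y[j])-1$. Given $H$ and $|Y|=|y|$, the probability of $Y=y$ is $\nu(y)\prod_{(i,j)\in H}(1+\theta_{ij})$. Expanding the product gives
$$P_t(x,y)=\nu(y)\sum_A\Pr(H\supseteq A,\ |Y|=|y|)\prod_{(i,j)\in A}\theta_{ij}.$$
The term $A=\emptyset$ is a transition probability of the chain of sequence lengths. By (4), dynamic programming over the last aligned pair sums the other terms in $O((|x|+1)^2(|y|+1)^2)$ operations. There are at most $2^{|x|+|y|}$ terms, each a product of $O(|x|+1)$ bounded factors. It therefore suffices to know the factors to $b+O(|x|+|y|+1)$ bits.

It remains to compute transition probabilities of three chains on the nonnegative integers: the length chain, the inner chain and the outer chain. Without killing, each is reversible for the law $(1-\gamma)\gamma^i$ and leaves state $i$ at rate $O(i+1)$. At stationarity, the expected number of jumps to states above $M$ in time $t$ is $O(tM\gamma^M)$. Starting from $i\le M$, the chain thus exceeds $M$ with probability $O(tM\gamma^{M-i})$.

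We may therefore truncate the chains at $M=O(b+|x|+|y|+\log(2+t))$. The resulting matrix exponentials are computed by a Taylor series for a short time step, followed by repeated squaring. □

### 3.2 Histories of the Same Type Are Equally Likely

A *history* on a directed tree consists of a sequence at every vertex and an alignment on every edge. Given edge lengths, the process started from $\pi$ generates a random history. Histories on the same tree can be *concatenated*, by concatenating the sequences at each vertex and the alignments on each edge.

The *type* of a history records:

- for each vertex, the number of occurrences of each letter;
- for each edge, the number of aligned occurrences of each ordered pair of letters;
- for each edge with a nonempty alignment, its two outer zones and its multiset of inner zones.

Types do not refer to edge lengths. This will let us handle all edge lengths at once, as in the method of types (Cover and Thomas (1991)).

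**Lemma 3.3.** *(i) For fixed edge lengths, the probability of a concatenation $h_1\cdots h_R$ depends only on the types of $h_1,\dots,h_R$.*

*(ii) On a tree with $v$ vertices, the histories whose sequences have length at most $k$, where $k\ge2$, have $\exp(O(vk^{2/3}\log k))$ types.*

*Proof.* The types of the parts determine the type of the concatenation, since a zone that straddles a boundary is a sum of outer zones and of lengths of parts with empty alignment. The probability of a history is the stationary probability of the root, times an alignment factor and a letter factor for each edge. The root factor and the letter factors are determined by the counts. The alignment factor is determined by the lengths if the alignment is empty, and by Lemma 3.1 otherwise. This proves (i).

For (ii), consider one edge. There are $O(k^{2/3})$ zones $(i,j)$ with $i+j\le k^{1/3}$, and each occurs at most $k+1$ times. At most $2k^{2/3}$ of the zones are larger, and each has at most $(k+1)^2$ possible values. The remaining data are $O(1)$ integers per vertex and edge, each at most $k$. □

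## 4 Approximation Algorithms for Light Tails

The spanning tree argument of Elias and Tuller (2007) uses a cost that is symmetric and is a sum over edges. Here $D_t$ is not symmetric, and $\operatorname{cost}(T,t)$ is not a sum over edges. We replace the two properties in turn.

### 4.1 Reversing a Short Path

**Lemma 4.1.** *In every model, $D_t(x,y)\ge c\min(t,1)\,|y|$.*

*Proof.* Since the substitution rates are positive, every entry of $S_t$ and of $\nu$ is at least $c\min(t,1)$. Since $|\Sigma|\ge2$, every entry is also at most $1-c\min(t,1)$. Condition on $(H,|Y|)$ and use the independence of the letters. □

**Lemma 4.2.** *In a light-tailed model there is a constant $K\ge1$ such that, for every $x$ and every nonempty $y$,*

*(i) $-\log\pi(y)\le K\,D_t(x,y)$ if $t\ge1$;*

*(ii) $D_t(y,x)\le K\,D_t(x,y)$ if $t\le1$.*

*Proof.* Part (i) follows from Lemma 4.1, because $-\log\pi(y)\le C|y|$.

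For (ii), put $\varphi(z)=1-\log(\gamma^{|z|}\nu(z))$. It lies between $c(|z|+1)$ and $C(|z|+1)$, and reversibility says that
$$D_t(y,x)=D_t(x,y)+\varphi(x)-\varphi(y).\tag{5}$$
An event that affects $k$ letters changes $\varphi$ by at most $Ck$. Let $q(z,z')$ denote the jump rates of the process. By (2), there are constants $u_0,a>0$ such that
$$\sum_{z'}q(z,z')\left(e^{u|\varphi(z')-\varphi(z)|}-1\right)\le a\,u\,\varphi(z)\qquad\text{for }0\le u\le u_0.$$

For $0\le s\le t$, let $u(s)=u_0e^{-a(t-s)}$ and $F(s,z)=e^{-u(s)\varphi(z)}$. Then $\partial_sF=-au\varphi F$. The generator applied to $F$ is at most $au\varphi F$ in absolute value, and this function is bounded. So $F$ is a supermartingale along the process started at $x$. Keeping only the outcome $y$ at time $t$, we get
$$P_t(x,y)\,e^{-u_0\varphi(y)}\le \exp\left(-u_0e^{-at}\varphi(x)\right).$$
Rearranging,
$$\varphi(x)-\varphi(y)\le\frac{e^{at}}{u_0}D_t(x,y)+(e^{at}-1)\varphi(y).$$
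For $t\le1$ the last term is $O(t|y|)$, which is $O(D_t(x,y))$ by Lemma 4.1. Now apply (5). □

### 4.2 Dividing the Likelihood among the Edges

Fix $(T,t)$ of finite cost. Let $X$ be a random full labelling drawn from the *posterior*, that is, from the process conditioned on the leaves. Expectations in this subsection and the next refer to this law. Foroughmand-Araabi and Goliaei (2026) use a related posterior entropy calculation for aligned sites.

**Lemma 4.3.** *There are charges $b_e\ge0$ with $\sum_e b_e=\operatorname{cost}(T,t)$ and the following property. If a path $\Pi$ of total length $s$ leads from a vertex $v$ down to a leaf labelled $y$, then*
$$\mathbb E\,D_s(X_v,y)\le\sum_{e\in\Pi}b_e.$$

*Proof.* Call the unconditioned process started from $x_1$ the prior. The posterior is the prior conditioned on an event of probability $e^{-\operatorname{cost}(T,t)}$. Its relative entropy with respect to the prior is therefore $\operatorname{cost}(T,t)$.

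The posterior is again a Markov chain on the directed tree. For $e=(u,v)$, let $b_e$ be the expected relative entropy of the posterior law of $X_v$ given $X_u$, with respect to $P_{t_e}(X_u,\cdot)$. By the chain rule, these nonnegative numbers sum to $\operatorname{cost}(T,t)$.

By the chain rule again, $\sum_{e\in\Pi}b_e$ is the expected relative entropy between the posterior and prior laws of the labels along $\Pi$, given $X_v$. Forgetting all labels but the last cannot increase relative entropy. Under the posterior the last label equals $y$, and under the prior it has law $P_s(X_v,\cdot)$. The relative entropy of these two laws is $D_s(X_v,y)$. □

### 4.3 The Most Likely Spanning Tree: A Constant-Factor Approximation

A *leaf lifting* is a full labelling in which each internal vertex takes the label of one of its children. Wang *et al.* (1996) introduced liftings for tree alignment, and Elias and Tuller (2007) applied them to AML. Their rule is to lift the closest leaf. We must also take the lengths of the paths into account, since only short paths can be reversed.

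**Lemma 4.4.** *In a light-tailed model, for every $(T,t)$ there are a leaf lifting $X'$ and edge lengths $t'_e\in[0,2]\cup\{\infty\}$ such that*
$$\operatorname{cost}(T,t',X')\le(K+1)\operatorname{cost}(T,t).$$

*Proof.* Assume that the right side is finite. Working upwards, we give every vertex other than the root a path down to a leaf, and label the vertex by that leaf. A leaf gets the trivial path.

Let $v$ be an internal vertex. Extend the paths of its two children up to $v$. Call the extensions $\Pi_1$ and $\Pi_2$, their lengths $s_1$ and $s_2$, their total charges $B_1$ and $B_2$, and their leaf labels $y_1$ and $y_2$. There are two cases.

1. One of the lengths is at least 1. Number the paths so that $s_2\ge1$, and give the edge to the second child length $\infty$. By Lemmas 4.2(i) and 4.3,
$$D_\infty(y_1,y_2)=-\log\pi(y_2)\le K\,\mathbb E D_{s_2}(X_v,y_2)\le KB_2.$$

2. Both lengths are less than 1. Number the paths so that $B_1\le B_2$, and give the edge to the second child length $s_1+s_2$. By (1) and Lemmas 4.2(ii) and 4.3,
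$$D_{s_1+s_2}(y_1,y_2)\le\mathbb E D_{s_1}(y_1,X_v)+\mathbb E D_{s_2}(X_v,y_2)\le KB_1+B_2\le(K+1)B_2.$$

In both cases $v$ keeps $\Pi_1$ and gets the label $y_1$. The edge to the first child gets length 0 and costs nothing. The path $\Pi_2$ is retired, and it pays for the edge to the second child.

Finally, extend the path of the root's child up to the root. Let it have length $s$ and charge $B$, and retire it. Give the root's edge length $s$ if $s<1$, and length $\infty$ otherwise. By the same lemmas, this edge costs at most $KB$.

The retired paths are edge-disjoint, so their charges sum to at most $\operatorname{cost}(T,t)$. □

**Theorem 4.5.** *In a light-tailed model, $\mathrm{ST}\le(K+1)\,\mathrm{ML}$. Moreover, in polynomial time one can find*

*(i) a solution $(T,t,X)$ of cost at most $C\cdot\mathrm{ML}$;*

*(ii) for any given $T$, a solution $(T,t,X)$ of cost at most $C\cdot\mathrm{ML}(T)$.*

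*Thus Big and Small ML and AML, and their optimal values, can be approximated within a constant factor that depends only on the model.*

*Proof.* In the lifting of Lemma 4.4, contract the path along which each leaf was lifted. The result is a spanning tree, which proves the first claim.

If all input sequences are equal, edges of length 0 give cost 0. Otherwise, let $y\ne x_1$ be an input sequence. For $s\le c/N$ we have $P_s(x_1,y)\le1/2$, since some event must occur. For larger $s$, Lemma 4.1 applies. It follows that $\mathrm{ML}=\Omega(1/N)$.

Restrict the edge lengths to $\infty$ and the multiples of $N^{-4}$ in $[0,2]$. Since $D_\eta(y,y)=O(\eta N)$ for every input sequence $y$, (1) shows that rounding up the lengths in Lemma 4.4 adds $O(N^{-2})$ to the whole cost. Using Lemma 3.2, find for each pair $(x_i,x_j)$ the best restricted length and its cost, to within $N^{-4}$. Polynomially many bits suffice, because only probabilities of at least $\pi(x_j)\ge e^{-CN}$ matter. All these errors are $O(\mathrm{ML}/N)$.

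By reversibility, $D_t(x,y)+\log\pi(y)$ is symmetric in $x$ and $y$. The cost of a spanning tree is the sum of these symmetric weights minus $\sum_{i\ge2}\log\pi(x_i)$. A minimum spanning tree computation therefore gives (i). For (ii), find the cheapest leaf lifting by dynamic programming over pairs consisting of a vertex and a descendant leaf.

The last assertion follows from $\operatorname{cost}(T,t)\le\operatorname{cost}(T,t,X)$. □

In applications $\gamma$ is close to 1, and this does not harm the ratio. For fixed $Q$ and $\mu_k$, the proof of Lemma 4.2 gives a single $K$ for all $\gamma\in[1/2,1)$, provided that the input sequences have length at least $\log(1/(1-\gamma))$.

For the Big problems, some constant loss is unavoidable. The proof is in Appendix A.

**Theorem 4.6.** *In every light-tailed model there is an $\varepsilon>0$ such that approximating the cost of Big ML or Big AML within $1+\varepsilon$ is NP-hard. Here the cost excludes the root term.*

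## 5 Lower Bounds for Heavier Tails

Both results of this section use the same encoding. Let $w_1,\dots,w_n$, with $n\ge3$, be nonempty words of total length $s$ over an arbitrary alphabet $\mathcal B$. Let $\sigma\le s$ be the length of their shortest common supersequence. Give each symbol of $\mathcal B$ a *block* in $\Sigma^k$, and let $x_i$ be $w_i$ with every symbol replaced by its block.

**Lemma 5.1.** *Suppose that $0<\mu_k\le1$. On any phylogeny $T$, give the pendant edges length $1/k$ and the other edges length 0. Then some full labelling has total cost at most*
$$Ck\sigma+Cs^2\log(ks/\mu_k).$$

*Proof.* Label every internal vertex by the encoding $z$ of a shortest common supersequence. By reversibility, the total cost is $-\log\pi(z)+\sum_iD_{1/k}(z,x_i)$. The first term is at most $Ck\sigma$.

The sequence $x_i$ arises from $z$ by deleting $r\le s$ blocks. Each of these deletions has rate at least $\mu_k$, and the total rate of events along the way is $O(ks)$. The probability that exactly these deletions occur in time $1/k$, in a prescribed order, is at least $e^{-O(s)}(\mu_k/k)^r/r!$. Sum over the $n\le s$ leaves. □

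### 5.1 The Spanning Tree Loses a Linear Factor

**Theorem 5.2.** *If the model is not light-tailed, then for every $n\ge3$ there are $n$ sequences with*
$$\mathrm{ST}\ge cn\,\bigl(\mathrm{AML}-\log\pi(x_1)\bigr).$$

*Proof.* Since the model is not light-tailed, $\log(1/\mu_k)=o(k)$ along some sequence of values of $k$. Fix $n$ and let $k$ grow along this sequence.

Take $\mathcal B=\{0,1\}^n$ in a fixed order, and let $w_i$ list the symbols whose $i$-th coordinate is 1. Then $\sigma\le2^n$. Choose the blocks independently and uniformly at random. By Lemma 5.1, $\mathrm{AML}-\log\pi(x_1)\le Ck2^n$ for large $k$.

Consider histories on one edge in which both sequences have length $k2^{n-1}$. Among those with type $\tau$ and upper sequence $x$, let $U_\tau(y\mid x)$ be the fraction with lower sequence $y$, or 0 if there are none. Put $W(x,y)=\sum_\tau U_\tau(y\mid x)$. By Lemma 3.3,
$$P_t(x,y)\le W(x,y)\ \text{ for all }t,\qquad\sum_yW(x,y)\le e^{o(k)}.$$

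For $i\ne j$, the word $w_j$ has $2^{n-2}$ symbols that are absent from $w_i$. Put $\kappa=k2^{n-2}$. Given the blocks of $w_i$, the sequence $x_j$ is uniform on at least $2^\kappa$ sequences. Hence $\mathbb E\,W(x_i,x_j)\le e^{o(k)}2^{-\kappa}$.

For large $k$, Markov's inequality gives a choice of blocks with $W(x_i,x_j)\le2^{-\kappa/2}$ for all $i\ne j$. For this choice, $\mathrm{ST}\ge(n-1)\kappa(\log2)/2$. □

Combining this with (3) and Theorem 4.5 gives an exact characterization.

**Corollary 5.3.** *On $n$ taxa, the worst-case ratios $\mathrm{ST}/\mathrm{ML}$ and $\mathrm{ST}/\mathrm{AML}$ are bounded if the model is light-tailed, and are $\Theta(n)$ otherwise.*

### 5.2 Bounding the Likelihood with the Supersequence Length

We now show that, for random blocks, the first term in Lemma 5.1 cannot be avoided. Counting the information in the blocks is not enough. There are only $|\mathcal B|$ of them, while $\sigma$ may be much larger, so the same block has to be paid for several times. We achieve this by cutting histories into short pieces and charging each piece separately.

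Assume that $|\mathcal B|\le s$. Put
$$R=2s^2,\qquad J=2sR,\qquad k=JL,\qquad\text{where }L\ge s^{10}\text{ is an integer}.$$
For $b\in\mathcal B$ and $1\le j\le J$, choose a *codeword* $\omega(b,j)\in\Sigma^L$ independently and uniformly. The block of $b$ is $\omega(b,1)\cdots\omega(b,J)$.

**Lemma 5.4.** *In every model, and for all sufficiently large $s$, the following holds with probability at least $9/10$. For every phylogeny $T$ and all edge lengths $t$,*
$$\operatorname{cost}(T,t)-\log\pi(x_1)\ge ck\sigma.$$

*Proof.* Call a history a *piece* if all its sequences have length at most $k$. Its *content* is the $n$-tuple $y$ of its leaf sequences. Let $m(y)$ be the number of pairs $(b,j)$ such that $\omega(b,j)$ is a substring of some sequence in $y$.

*Step 1: pieces with many codewords are rare.* For a tree $T$ and a type $\tau$ of pieces on $T$, let $U_{T,\tau}(y)$ be the fraction of the pieces of type $\tau$ that have content $y$. These distributions do not depend on the codewords.

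For fixed $y$, each codeword occurs in $y$ with probability at most $sk2^{-L}$, independently of the others. Thus, for large $s$,
$$\mathbb E\,2^{Lm(y)/2}\le\left(1+sk2^{-L/2}\right)^{sJ}\le2.$$
Let $Z$ be 20 times the number of pairs $(T,\tau)$. There are $e^{O(s\log s)}$ trees, so Lemma 3.3(ii) gives $\log Z=O(sk^{2/3}\log k)$. By Markov's inequality, with probability at least $9/10$,
$$\sum_{T,\tau,y}U_{T,\tau}(y)\,2^{Lm(y)/2}\le Z.$$
Fix such codewords. Then for all $T$, $\tau$ and $y$,
$$U_{T,\tau}(y)\le Z\,2^{-Lm(y)/2}.\tag{6}$$

*Step 2: every division of the input contains many codewords.* Cut each $x_i$ into $R$ possibly empty parts of length at most $k$, and let $y_r$ be the tuple of $r$-th parts. We claim that
$$\sum_{r=1}^Rm(y_r)\ge J\sigma/2.\tag{7}$$
There are fewer than $sR=J/2$ cuts, and each falls inside at most one of the codewords from which the input was assembled. So for at least $J/2$ indices $j$, the $j$-th codeword of every block in every $x_i$ is uncut.

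Fix such a $j$, and let $\mathcal B_r$ be the set of symbols $b$ such that $\omega(b,j)$ occurs in $y_r$. The $j$-th codewords of two different blocks of $x_i$ span more than $k$ letters, so they lie in different parts. Hence listing $\mathcal B_1,\dots,\mathcal B_R$ in turn, each in any order, gives a common supersequence of $w_1,\dots,w_n$. Therefore $\sum_r|\mathcal B_r|\ge\sigma$. Summing over $j$ proves (7).

*Step 3: cutting a history into pieces.* Fix $(T,t)$, and generate a random history from a stationary root. Each of its at most $2s$ sequences has law $\pi$. So, except with probability $2s\gamma^{ks}$, they all have length at most $ks$, and the history has at most $Rk$ letters.

Group the letters into *columns*, which are the connected components of the relation of being aligned on an edge. A column contains at most one letter of each sequence. The columns have a linear order that agrees with every sequence. To construct it, add the vertices from the root down, and insert the new columns of each sequence at suitable places among the old ones. Cutting this order into $R$ groups of at most $k$ columns writes the history as a concatenation of $R$ pieces.

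*Step 4: summing over histories.* A *layout* specifies the length of every sequence in each of $R$ pieces. There are at most $(k+1)^{2sR}$ layouts. Fix one that is consistent with the lengths of the input. It cuts the input into contents $y_1,\dots,y_R$ as in Step 2.

A history is a concatenation with this layout in at most one way. Condition on the event that it is such a concatenation, with types $\tau_1,\dots,\tau_R$. By Lemma 3.3(i), the pieces are then independent, and each is uniform among the pieces of its type. By (6) and (7), the conditional probability of the observed leaves is
$$\prod_{r=1}^RU_{T,\tau_r}(y_r)\le Z^R\,2^{-k\sigma/4}.$$
Average over the types and sum over the layouts. This gives
$$\pi(x_1)\,e^{-\operatorname{cost}(T,t)}\le2s\gamma^{ks}+(k+1)^{2sR}Z^R\,2^{-k\sigma/4}.$$
The logarithm of $(k+1)^{2sR}Z^R$ is $O(s^3k^{2/3}\log k)$, which is $o(k)$ because $k\ge s^{10}$. Since $1\le\sigma\le s$, the right side is at most $e^{-ck\sigma}$. □

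### 5.3 No Constant Ratio for Heavy Tails

The next lemma is due to Jiang and Li (1995). We need it for estimating the length rather than for finding a supersequence, so Appendix B includes a proof.

**Lemma 5.5.** *For every constant $\rho$, it is NP-hard to estimate the length of a shortest common supersequence within a factor $\rho$, when the alphabet is part of the input.*

**Theorem 5.6.** *Fix a heavy-tailed model. Unless RP = NP, no polynomial time algorithm does any of the following within a constant factor:*

*(i) find a solution of Big AML or of Small AML;*

*(ii) estimate $\mathrm{ML}$, $\mathrm{AML}$, $\mathrm{ML}(T)$ or $\mathrm{AML}(T)$;*

*(iii) estimate $\operatorname{cost}(T,t)$ for a given tree with given edge lengths.*

*The same holds for the total cost.*

*Proof.* It suffices to treat the total cost. Take an instance of the supersequence problem. We may assume that $n\ge3$ and that $s$ is large. Encode it with random codewords of length $L=s^a$, where the integer $a$ is at least $\max(10,\,3/(1-\beta))$. This takes polynomial time, and $s^2\log(ks/\mu_k)=O(k)$.

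Where a tree is required, supply any tree. Where lengths are required, supply those of Lemma 5.1. By Lemmas 5.1 and 5.4, with probability at least $9/10$, each quantity in (ii) and (iii) lies between $ck\sigma$ and $Ck\sigma$ once the root term is added. An estimate within a constant factor therefore estimates $\sigma$ within a constant factor.

For (i), a solution with ratio $\rho$ has total cost between $ck\sigma$ and $\rho Ck\sigma$. In particular, each of its edges has probability at least $e^{-\rho Cks}$. By Lemma 3.2, its total cost can be computed to within 1 in polynomial time. This again estimates $\sigma$ within a constant factor.

In each case Lemma 5.5 gives NP ⊆ BPP, which implies RP = NP. □

The finite mean $\mu^*$ is needed only because deletions may enter the sequence from outside. Suppose instead that every deletion starts at a letter of the sequence and runs to the right, with insertion rates again given by reversibility. This model is defined whenever $\sum_k\mu_k<\infty$. Lemma 3.1 then holds with the first segment treated as an inner one and without the factor $e^{-\mu^*t}$, and the proof of Theorem 5.6 is otherwise unchanged. This variant covers power laws with exponent $1<\alpha\le2$.

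## 6 Concluding Remarks and Open Questions

The spanning tree guarantee of Elias and Tuller survives, up to a model-dependent constant, when one sums over all ancestors and all alignments. Among the long indel models considered here, it does so exactly when the deletion lengths have an exponential tail. Under power laws, no efficient method reconstructs ancestors with a constant likelihood ratio in the exponent, unless RP = NP.

We have not tried to optimize the constant $K$. Steiner tree techniques may give smaller ratios, as they do for aligned sequences (Alon *et al.* (2010)).

Theorem 5.6 does not cover intermediate tails such as $\mu_k=e^{-k/\log(k+1)}$. The spanning tree fails for these, but another algorithm might succeed.

Finally, Theorem 5.6 does not exclude an algorithm that finds a good ML tree under heavy tails without being able to estimate its likelihood. Whether one exists is open.

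## A No Approximation Scheme for Light Tails

We prove Theorem 4.6. The instances are the parsimony instances of Day *et al.* (1986), padded with constant sites as in Roch (2006). The additional step is to show that indels do not explain them much more cheaply.

For some $\varepsilon_0>0$, it is NP-hard to estimate the vertex cover number $\mathrm{vc}(G)$ of a cubic graph within a factor $1+\varepsilon_0$ (Chlebík and Chlebíková (2006)). Subdividing every edge twice removes all triangles and raises the cover number by the original number of edges. In these graphs $\mathrm{vc}(G)\ge|E|/3$. So, for some $\varepsilon_1>0$, it is NP-hard to estimate
$$p(G)=|E|+\mathrm{vc}(G)$$
within $1+\varepsilon_1$ on triangle-free graphs of maximum degree 3.

Let $G$ be such a graph on the vertices $1,\dots,h$, with $h$ large. Put $m=h^a$ for a large constant $a$, and $p_v=v\lfloor m/(h+1)\rfloor$. Fix two letters 0 and 1. The input consists of $x_1=0^m$ and, for each edge $uv$, the sequence of length $m$ with 1 at positions $p_u$ and $p_v$ and 0 elsewhere.

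Let $\operatorname{pars}(T)$ be the parsimony score on $T$ of the $h$ binary characters at the positions $p_v$. It is computable in polynomial time, and it is at most $2|E|\le3h$.

**Lemma A.1.** $\min_T\operatorname{pars}(T)=p(G)$.

*Proof.* View the vectors of characters as subsets of the vertex set. Join $\emptyset$ to the singletons of a minimum cover, and join each edge $\{u,v\}$ to one of these singletons. After resolving this tree, the score is at most $p(G)$.

Conversely, a labelling with $p$ changes traces a connected subgraph of the hypercube with at most $p$ edges. Besides $\emptyset$ and the edges of $G$, this subgraph has at most $p-|E|$ vertices. Every edge of $G$ is adjacent to one of them, which is a set of size 1 or 3. Since $G$ is triangle-free, the edges of $G$ adjacent to any such set share a vertex. Hence $\mathrm{vc}(G)\le p-|E|$. □

Take an optimal parsimony labelling, and give an edge with $j$ changes length $j/m$. A prescribed substitution, with no other event, has probability $\Omega(1/m)$ in time $1/m$. By (1),
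$$\mathrm{ML}\le\mathrm{AML}\le(1+1/a)\,p(G)\log m.\tag{8}$$

**Lemma A.2.** *In a light-tailed model, for large $h$, every $(T,t)$ satisfies $\operatorname{cost}(T,t)\ge(1-6/a)\operatorname{pars}(T)\log m$.*

*Proof.* Put $B=3h\log m$. We may assume that $\operatorname{cost}(T,t)\le B$. By Lemma 4.1, each path from the root to a leaf has length $O(B/m)$. The total length of the tree is thus $\Lambda=O(hB/m)$.

Run the process from $x_1$, one edge after another, parents first. Let $V$ count all inserted and deleted letters, and put $d=C_1hB$ for a large constant $C_1$. For large $h$ we have $d\le m$, and the positions $p_v$ are more than $4d$ apart.

Until the count exceeds $d$, all sequences have length at most $2m$. By (2), the count up to and including the event that takes it past $d$ is dominated by a compound Poisson variable $V'$ with $\mathbb Ee^{\delta V'/2}\le e^{O(m\Lambda)}$. For large $C_1$, this gives $\Pr(V>d)\le e^{-B}/2$. Hence
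$$\Pr(\text{the observed leaves, and }V\le d)\ge\tfrac12e^{-\operatorname{cost}(T,t)}.\tag{9}$$

Suppose that the event in (9) occurs. Then the positions of homologous letters differ by at most $d$. At any point of the tree, say that character $v$ is *on* if the sequence there contains a 1 that is homologous to a 1 at position $p_v$ of some leaf. Since the positions $p_v$ are far apart, these states agree with the input characters at every leaf. They therefore change at least $\operatorname{pars}(T)$ times in total.

A change of character $v$ requires an event that affects a letter within $d$ of $p_v$. The leftmost letter affected by this event is then within $2d$ of $p_v$, and no event serves two characters. Events whose leftmost letter is within $2d$ of some $p_v$ have total rate $O(hd)$. Their number is dominated by a Poisson variable of mean
$$\lambda=O(hd\Lambda)=O(h^5\log^2m/m).$$
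The probability in (9) is thus at most $\lambda^{\operatorname{pars}(T)}$. For large $h$ we have $2\lambda\le h^6/m$, and the lemma follows. □

By (8) and Lemma A.2, the tree of a $(1+\varepsilon)$-approximate solution of Big ML or Big AML satisfies
$$p(G)\le\operatorname{pars}(T)\le(1+\varepsilon)\frac{1+1/a}{1-6/a}\,p(G).$$
For small $\varepsilon$ and large $a$, this estimates $p(G)$ within $1+\varepsilon_1$. Theorem 4.6 follows. □

## B Hardness of Estimating the Supersequence Length

We prove Lemma 5.5 by the product construction of Jiang and Li (1995). Let $\sigma(W)$ be the length of a shortest common supersequence of a set $W$ of nonempty words. For a symbol $a$ and a word $y$, let $(a,y)$ be the word $y$ with every symbol tagged by $a$. The product $W\times W'$ consists of all words
$$(a_1,y_1)\cdots(a_\ell,y_\ell)\qquad\text{with }a_1\cdots a_\ell\in W\text{ and }y_1,\dots,y_\ell\in W'.$$

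**Lemma B.1.** $\sigma(W\times W')=\sigma(W)\,\sigma(W')$.

*Proof.* For the upper bound, replace each symbol $a$ of a supersequence of $W$ by a supersequence of $W'$ tagged by $a$.

For the lower bound, let $z$ be a common supersequence of $W\times W'$. For each $a$, scan $z$ from the left. Place an $a$-mark as soon as the symbols since the previous $a$-mark contain every $(a,y)$, $y\in W'$, as a subsequence. Each mark uses at least $\sigma(W')$ symbols with its own tag, so there are at most $|z|/\sigma(W')$ marks. It remains to show that the marks spell a common supersequence of $W$.

Given $a_1\cdots a_\ell\in W$, put $q_0=0$, and let $q_i$ be the position of the first $a_i$-mark after $q_{i-1}$, or $\infty$ if there is none. There is a word $y_i\in W'$ such that $(a_i,y_i)$ does not fit strictly between $q_{i-1}$ and $q_i$. By induction, every embedding of $(a_1,y_1)\cdots(a_i,y_i)$ in $z$ ends at or after $q_i$. The whole word does embed in $z$, so all $q_i$ are finite. □

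For a cubic graph $G$ on $h$ vertices, let $W$ contain the words $uv$ and $vu$ for every edge. The symbols that occur only once in a common supersequence form an independent set. Conversely, a vertex cover, followed by the other vertices, followed by the cover again, is a common supersequence. Hence $\sigma(W)=h+\mathrm{vc}(G)$. Since $\mathrm{vc}(G)\ge h/2$, this number is NP-hard to estimate within some factor $1+\varepsilon_2>1$.

Put $W^1=W$ and $W^{r+1}=W\times W^r$. For fixed $r$, the set $W^r$ has polynomial size, and $\sigma(W^r)=\sigma(W)^r$. An estimate of $\sigma(W^r)$ within $\rho$ gives an estimate of $\sigma(W)$ within $\rho^{1/r}$, which is less than $1+\varepsilon_2$ for large $r$. This proves Lemma 5.5. □
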